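# A SHORT PROOF OF THE NECESSARY OPTIMALITY CONDITIONS FOR ROBUST MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Chuong's necessary conditions for local robust weakly efficient solutions of uncertain nonsmooth multiobjective problems in Asplund spaces. The hypotheses are uniform Lipschitz continuity in the decision variable, compactness of the sets of nearly active scenarios, upper semicontinuity in the scenario, and weak\* closedness of the limiting subdifferential mappings. Upper semicontinuity is needed only at the solution. The proof consists of one separation and one compactness argument. It uses no subdifferential calculus and never differentiates a supremum function. The mean value inequality that it needs is proved directly from the Fréchet differentiability of convex functions and the weak\* sequential compactness of dual balls. The same argument gives the corresponding conditions for the Clarke subdifferential in Banach spaces.

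**Key words.** robust optimization, multiobjective program, Fritz John condition, limiting subdifferential, Asplund space

**AMS subject classifications.** 49J52, 90C29, 90C34, 90C46

## 1. Introduction

When the data of an optimization problem are only known to lie in prescribed sets, robust optimization judges each decision by its worst scenario [3]. The resulting objectives and constraints are suprema of possibly infinite families of functions, while optimality conditions should be expressed through the members of those families.

Let $X$ be a real Banach space. We study the *uncertain multiobjective* problem

$$\min\big\{(f_1(x,u_1),\dots,f_m(x,u_m))\mid g_i(x,\omega_i)\le0,\ i=1,\dots,l\big\}.\tag{UP}$$

The parameters $u_k$ and $\omega_i$ range over nonempty Hausdorff spaces $U_k$ and $\Omega_i$. The functions $f_k:X\times U_k\to\mathbb R$ and $g_i:X\times\Omega_i\to\mathbb R$ are assumed to have finite worst-case values

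$$F_k(x):=\sup_{u\in U_k}f_k(x,u),\qquad G_i(x):=\sup_{\omega\in\Omega_i}g_i(x,\omega),\qquad x\in X.$$

The *robust counterpart* of (UP) is

$$\min\big\{(F_1(x),\dots,F_m(x))\mid x\in C\big\},\qquad C:=\{x\in X\mid G_i(x)\le0,\ i=1,\dots,l\}.\tag{RP}$$

**Definition 1.1.** A point $\bar x\in C$ is a *local robust weakly efficient solution* of (UP), written $\bar x\in loc\,\mathcal S^w(RP)$, if some neighborhood of $\bar x$ contains no $x\in C$ with $F_k(x)<F_k(\bar x)$ for all $k=1,\dots,m$.

Necessary conditions for such solutions with compact uncertainty sets appear in [4, 13]. Chuong [5, Theorem 3.2] established them in Asplund spaces, in terms of limiting subdifferentials, assuming compactness only for the nearly active scenarios. His proof first shows that the suprema are attained near $\bar x$. It then estimates $\partial F_k(\bar x)$ and $\partial G_i(\bar x)$ through Clarke directional derivatives, using a mean value inequality and techniques from [6, 20]. Finally it applies Fermat's rule, the maximum rule, and the sum rule to a scalarization. The mean value inequality and the last two rules are quoted from [15], where they rest on the extremal principle. Other estimates for subdifferentials of suprema are given in [7, Theorem 2.8.2] for the Clarke subdifferential, and in [16, 18], through fuzzy calculus, for the limiting one.

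The purpose of this paper is to prove Chuong's theorem without any of this calculus. If multipliers do not exist, separation gives a direction $v$ on which every active subgradient is negative. A compactness argument then shows that a small step along $v$ is feasible and lowers every objective. Subgradients enter only through a mean value inequality for a single Lipschitz function. We prove that inequality as well, so the difficulty is not passed on to a citation. Apart from the Hahn–Banach and Banach–Alaoglu theorems, we quote only the two standard properties (P1) and (P2) of Asplund spaces listed in section 2.

The ingredients have precedents. Obtaining multipliers from the absence of a descent direction goes back to John [12]. Theorems of the alternative are used for robust problems in [13], and multiplier rules for infinitely many Gâteaux or Dini differentiable constraints are given in [1, 2]. The combination of a mean value inequality with compactness of the scenarios is taken from [5]. The statement of Lemma 2.2 below is known [17], [15, Theorem 3.57]. Our proof of it is a one-sided form of a device from differentiability theory, namely working at a point where a directional slope is almost maximal [10, 11, 14]. The closest use of that device is by Fabian, Loewen, and Wang [9], who obtain a mean value theorem for $\varepsilon$-Fréchet derivatives. Our contribution is the reduction of the whole theorem to these short arguments.

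Section 2 contains the definitions and the mean value inequality. The optimality conditions are proved for Asplund spaces in subsection 3.1 and for Banach spaces in subsection 3.2.

## 2. Preliminaries

We write $B(x,r)$ for an open ball, $B_{X^*}$ for the closed unit ball of the dual $X^*$, and $\operatorname{cl}^*\operatorname{co}$ for the weak\* closed convex hull. The space $X\times\mathbb R$ carries the norm $\|x\|+|r|$. A multifunction $\Phi$ from a topological space into $X^*$ is *weak\* closed* at $\bar\theta$ if $x^*\in\Phi(\bar\theta)$ whenever there are nets $\theta_\nu\to\bar\theta$ and $x_\nu^*\in\Phi(\theta_\nu)$ with $x_\nu^*\xrightarrow{w^*}x^*$.

A Banach space $X$ is *Asplund* if each of its separable subspaces has a separable dual. Such a space has the following properties.

**(P1)** Every continuous convex function $X\to\mathbb R$ is Fréchet differentiable on a dense set [19, Theorem 2.34]. This property is often taken as the definition.

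**(P2)** Every bounded sequence in $X^*$ has a weak\* convergent subsequence [8, Chapter 2].

For a set $S$ in a Banach space $Z$ and $\varepsilon\ge0$, a functional $z^*\in Z^*$ is an *$\varepsilon$-normal* to $S$ at $z\in S$ if

$$\limsup_{z'\to z,\ z'\in S}\frac{\langle z^*,z'-z\rangle}{\|z'-z\|}\le\varepsilon.$$

The *limiting normal cone* $N(z;S)$ consists of the weak\* limits of sequences of $\varepsilon_n$-normals at points $z_n\in S$, where $z_n\to z$ and $\varepsilon_n\to0$.

Let $\varphi:X\to\mathbb R$ be Lipschitz of rank $K$ near $c$. Its *limiting subdifferential*, *Clarke derivative*, and *Clarke subdifferential* at $c$ are

$$\partial\varphi(c):=\{x^*\in X^*\mid(x^*,-1)\in N((c,\varphi(c));\operatorname{epi}\varphi)\},$$

$$\varphi^\circ(c;v):=\limsup_{x\to c,\ s\downarrow0}\frac{\varphi(x+sv)-\varphi(x)}{s},\qquad\partial^C\varphi(c):=\{x^*\in X^*\mid\langle x^*,\cdot\rangle\le\varphi^\circ(c;\cdot)\}.$$

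For functions of two variables, $\partial_1$ and $\partial_1^C$ refer to the first variable. By its definition, $\varphi^\circ(c;\cdot)$ is sublinear and bounded in absolute value by $K\|\cdot\|$. Moreover,

$$\partial\varphi(c)\cup\partial^C\varphi(c)\subset KB_{X^*}.\tag{2.1}$$

This is clear for $\partial^C$. For $\partial$, test an $\varepsilon$-normal $(x^*,-\beta)$ at a nearby point $(x,r)\in\operatorname{epi}\varphi$ on the points $(x+w,r+K\|w\|)\in\operatorname{epi}\varphi$. This gives $\|x^*\|\le\beta K+\varepsilon(1+K)$, and (2.1) follows in the limit.

The first lemma is a one-sided Rolle theorem.

**Lemma 2.1.** *Let $\varphi$ be Lipschitz on an open set containing the segment $[a,a+v]$. Then there is $c\in[a,a+v]$ such that*

$$\varphi(c+sv)-\varphi(c)\ge s\,[\varphi(a+v)-\varphi(a)]\quad\text{for all small }s>0.$$

*In particular, $\varphi^\circ(c;v)\ge\varphi(a+v)-\varphi(a)$.*

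*Proof.* The continuous function $r\mapsto\varphi(a+rv)-r[\varphi(a+v)-\varphi(a)]$ has equal values at $0$ and $1$. It therefore attains its minimum over $[0,1]$ at some $r_0<1$. Take $c:=a+r_0v$. ∎

The next lemma is the only place where the Asplund property is used.

**Lemma 2.2.** *Let $X$ be Asplund, let $\varphi$ be Lipschitz near $c$, and let $v\in X$. Then $\langle x^*,v\rangle\ge\varphi^\circ(c;v)$ for some $x^*\in\partial\varphi(c)$.*

*Proof.* Let $K$ be a Lipschitz rank of $\varphi$ near $c$. Fix a small $\varepsilon>0$ and put $W:=B(c,\varepsilon)$. The function $p(w):=\sup_{y\in W}\varphi^\circ(y;w)$ is sublinear and Lipschitz of rank $K$, and Lemma 2.1 gives

$$\varphi(z)-\varphi(y)\le p(z-y)\qquad\forall y,z\in W.\tag{2.2}$$

By (P1), $p$ has a Fréchet derivative $x_\varepsilon^*\in KB_{X^*}$ at some $e\in B(v,\varepsilon)$. Homogeneity gives $\langle x_\varepsilon^*,e\rangle=p(e)$, so

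$$\langle x_\varepsilon^*,v\rangle\ge p(v)-2K\varepsilon\ge\varphi^\circ(c;v)-2K\varepsilon.\tag{2.3}$$

Choose $\delta>0$ such that

$$p(e-w)\le p(e)-\langle x_\varepsilon^*,w\rangle+\varepsilon\delta\qquad\text{whenever }\|w\|=\delta.\tag{2.4}$$

By the definition of $p(e)$, there is a segment $[a,a+\sigma e]\subset W$ with $\sigma>0$ and $\varphi(a+\sigma e)-\varphi(a)\ge\sigma[p(e)-\varepsilon\delta]$. Lemma 2.1 then gives $x_\varepsilon\in W$ such that, for all small $s>0$,

$$\varphi(x_\varepsilon+se)-\varphi(x_\varepsilon)\ge s\,[p(e)-\varepsilon\delta].$$

On the other hand, (2.2) and (2.4) show that, for all small $s>0$ and all $w$ with $\|w\|=\delta$,

$$\varphi(x_\varepsilon+se)-\varphi(x_\varepsilon+sw)\le s\,[p(e)-\langle x_\varepsilon^*,w\rangle+\varepsilon\delta].$$

Subtract the second inequality from the first and write $d=sw$. We obtain

$$\varphi(x_\varepsilon+d)-\varphi(x_\varepsilon)\ge\langle x_\varepsilon^*,d\rangle-2\varepsilon\|d\|\qquad\text{for all }d\text{ near }0.$$

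Hence $(x_\varepsilon^*,-1)$ is a $2\varepsilon$-normal to $\operatorname{epi}\varphi$ at $(x_\varepsilon,\varphi(x_\varepsilon))$. By (P2), $x_\varepsilon^*$ converges weak\* to some $x^*$ along a sequence $\varepsilon\downarrow0$. Since $x_\varepsilon\to c$, we have $x^*\in\partial\varphi(c)$, and (2.3) gives the required inequality. ∎

Together, the two lemmas give the *mean value inequality*: if $X$ is Asplund and $\varphi$ is Lipschitz on an open set containing $[a,a+v]$, then

$$\langle x^*,v\rangle\ge\varphi(a+v)-\varphi(a)\quad\text{for some }c\in[a,a+v]\text{ and }x^*\in\partial\varphi(c).\tag{2.5}$$

## 3. Robust optimality conditions

Objectives and constraints play the same role in most of the argument, so we list them together. For $k=1,\dots,m$ and $i=1,\dots,l$, put

$$(h_k,T_k,H_k):=(f_k,U_k,F_k),\qquad(h_{m+i},T_{m+i},H_{m+i}):=(g_i,\Omega_i,G_i).$$

Given $\bar x\in X$ and $\varepsilon\ge0$, the set of *$\varepsilon$-active scenarios* is

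$$T_j^\varepsilon(\bar x):=\{t\in T_j\mid h_j(\bar x,t)\ge H_j(\bar x)-\varepsilon\}.$$

The set of *active scenarios* is $T_j(\bar x):=T_j^0(\bar x)$. In the original notation it is written $U_k(\bar x)$ or $\Omega_i(\bar x)$.

### 3.1. Robust optimality in Asplund spaces

We assume that for each $j=1,\dots,m+l$ there are $\varepsilon_j,\delta_j,K_j>0$ with the following properties.

**(A1)** The set $T_j^{\varepsilon_j}(\bar x)$ is compact, and $h_j(\bar x,\cdot)$ is upper semicontinuous on it. For every $t\in T_j$, the function $h_j(\cdot,t)$ is Lipschitz of rank $K_j$ on $B(\bar x,\delta_j)$.

**(A2)** The multifunction $(x,t)\mapsto\partial_1h_j(x,t)$, defined on $B(\bar x,\delta_j)\times T_j^{\varepsilon_j}(\bar x)$, is weak\* closed at $(\bar x,\bar t)$ for every $\bar t\in T_j(\bar x)$.

These are the hypotheses of [5], except that [5] requires upper semicontinuity of $h_j(x,\cdot)$ for every $x\in B(\bar x,\delta_j)$. Note that (A1) makes each $H_j$ Lipschitz near $\bar x$. We use the same constraint qualification as [5].

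**Definition 3.1.** The *constraint qualification* (CQ) holds at $\bar x\in C$ if

$$0\notin\operatorname{cl}^*\operatorname{co}\bigcup_{i=1}^l\ \bigcup_{\omega\in\Omega_i(\bar x)}\partial_1g_i(\bar x,\omega).$$

The following result contains [5, Theorem 3.2].

**Theorem 3.2.** *Let $X$ be Asplund, let $\bar x\in loc\,\mathcal S^w(RP)$, and let* (A1) *and* (A2) *hold at $\bar x$. Then there are $\lambda_1,\dots,\lambda_m\ge0$ and $\mu_1,\dots,\mu_l\ge0$ with $\sum_k\lambda_k+\sum_i\mu_i=1$ such that*

$$0\in\sum_{k=1}^m\lambda_k\operatorname{cl}^*\operatorname{co}\bigcup_{u\in U_k(\bar x)}\partial_1f_k(\bar x,u)+\sum_{i=1}^l\mu_i\operatorname{cl}^*\operatorname{co}\bigcup_{\omega\in\Omega_i(\bar x)}\partial_1g_i(\bar x,\omega),\tag{3.1}$$

$$\mu_i\sup_{\omega\in\Omega_i}g_i(\bar x,\omega)=0,\qquad i=1,\dots,l.\tag{3.2}$$

*If the CQ holds at $\bar x$, then the $\lambda_k$ are not all zero.*

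*Proof.* Put $A_j:=\operatorname{cl}^*\operatorname{co}\bigcup_{t\in T_j(\bar x)}\partial_1h_j(\bar x,t)$. By (2.1), this convex set is weak\* compact. We first prove the following claim for every $j$ and every $v\in X$.

*Claim. If $H_j(\bar x+s_nv)\ge H_j(\bar x)$ along some sequence $s_n\downarrow0$, then $\langle x^*,v\rangle\ge0$ for some $x^*\in A_j$.*

Drop the index $j$, and choose $t_n\in T$ with $h(\bar x+s_nv,t_n)\ge H(\bar x)-s_n^2$. For large $n$, the Lipschitz condition and the bound $h(\bar x,t_n)\le H(\bar x)$ give, respectively,

$$h(\bar x,t_n)\ge H(\bar x)-s_n^2-Ks_n\|v\|,\qquad h(\bar x+s_nv,t_n)-h(\bar x,t_n)\ge-s_n^2.\tag{3.3}$$

By the second inequality and (2.5), there are $c_n\in[\bar x,\bar x+s_nv]$ and $x_n^*\in\partial_1h(c_n,t_n)$ with $\langle x_n^*,v\rangle\ge-s_n$. By the first inequality and (2.1), the pairs $(t_n,x_n^*)$ eventually lie in $T^\varepsilon(\bar x)\times KB_{X^*}$, which is compact when $X^*$ has the weak\* topology. Let $(\bar t,x^*)$ be the limit of a subnet. Then $\langle x^*,v\rangle\ge0$. The first inequality in (3.3) and upper semicontinuity give $\bar t\in T(\bar x)$. Since $c_n\to\bar x$, (A2) gives $x^*\in\partial_1h(\bar x,\bar t)\subset A_j$. This proves the claim. Taking $v=0$ shows that every $A_j$ is nonempty.

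Now let $J:=\{1,\dots,m\}\cup\{m+i\mid G_i(\bar x)=0\}$ and

$$A:=\operatorname{co}\bigcup_{j\in J}A_j=\Big\{\sum_{j\in J}\alpha_jx_j^*\ \Big|\ x_j^*\in A_j,\ \alpha_j\ge0,\ \sum_{j\in J}\alpha_j=1\Big\}.$$

This set is weak\* compact, being a continuous image of the product of a simplex and the sets $A_j$.

Suppose that $0\notin A$. Separation gives $v\in X$ with $\langle x^*,v\rangle<0$ for all $x^*\in A$. By the claim,

$$H_j(\bar x+sv)<H_j(\bar x)\qquad\text{for all }j\in J\text{ and all small }s>0.$$

The constraints with $G_i(\bar x)<0$ remain negative by continuity. Thus $\bar x+sv$ is feasible and strictly improves every objective, contrary to $\bar x\in loc\,\mathcal S^w(RP)$.

Hence $0=\sum_{j\in J}\alpha_jx_j^*$ for some $\alpha_j$ and $x_j^*$ as above. Set $\alpha_j:=0$ for $j\notin J$, and put $\lambda_k:=\alpha_k$ and $\mu_i:=\alpha_{m+i}$. Since all the $A_j$ are nonempty, (3.1) and (3.2) follow. If every $\lambda_k$ is zero, then $0\in\operatorname{co}\bigcup_{i=1}^lA_{m+i}$, and so the CQ fails. ∎

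*Remark* 3.3. The proof in [5] estimates the subdifferentials of the suprema, which requires difference quotients at moving base points, and it chooses exact worst-case scenarios near $\bar x$. The claim above concerns only the sign of an increment from the fixed point $\bar x$, and it tolerates an error $s_n^2$ in the choice of scenario. This removes the attainment step and the subdifferential estimates. The one separation that remains produces the multipliers directly, so the scalarization, Fermat's rule, the maximum rule, and the sum rule are not needed either.

The next example shows that Theorem 3.2 applies even when the worst case is attained at no point other than $\bar x$.

*Example* 3.4. Let $X=\mathbb R$, $m=l=1$, $U_1=[0,1]$, and $\Omega_1=\{0\}$. Put $\theta(u):=u$ for $u<1$ and $\theta(1):=0$, and define

$$f_1(x,u):=x+\theta(u)x^2,\qquad g_1(x,\omega):=-x.$$

Then $F_1(x)=x+x^2$ and $C=[0,\infty)$, so $\bar x=0$ solves (RP). Since $f_1(0,\cdot)=0$ and $\partial_1f_1(x,u)=\{1+2\theta(u)x\}$, assumptions (A1) and (A2) hold. Conditions (3.1) and (3.2) are satisfied with $\lambda_1=\mu_1=\frac12$. For $x\ne0$, however, $f_1(x,\cdot)$ is not upper semicontinuous and does not attain its supremum, so the hypotheses of [5] fail.

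### 3.2. Robust optimality in Banach spaces

For the Clarke subdifferential, the Hahn–Banach theorem takes the place of Lemma 2.2. The following result contains [5, Theorem 3.10].

**Theorem 3.5.** *Let $X$ be a Banach space and let $\bar x\in loc\,\mathcal S^w(RP)$. Suppose that* (A1) *and* (A2) *hold at $\bar x$ with $\partial_1^C$ in place of $\partial_1$. Then the conclusions of Theorem* 3.2 *hold with $\partial_1^C$ in place of $\partial_1$, both in* (3.1) *and in the CQ.*

*Proof.* Let $\varphi$ be Lipschitz near $c$ and let $v\in X$. Since $\varphi^\circ(c;\cdot)$ is sublinear and continuous, the Hahn–Banach theorem gives $x^*\in\partial^C\varphi(c)$ with $\langle x^*,v\rangle=\varphi^\circ(c;v)$. By Lemma 2.1, (2.5) therefore holds for $\partial^C$ in every Banach space. The proof of Theorem 3.2 used the subdifferential only through (2.1), (2.5), and (A2), so it applies unchanged. ∎
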